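# On the Limits of Confluence in CHR-based Type Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type classes with functional dependencies translate into Constraint Handling Rules (CHR), and the resulting rules often fail to terminate. Duck, Haemmerlé and Sulzmann showed that answers are still unique if the rules are range-restricted, ground-terminating and locally confluent. We show that this conclusion cannot be improved to confluence. We construct one class with one instance that meets these three conditions, as well as the Consistency and Weak Coverage Conditions. It has a goal that can fail in one step but, after four other steps, can never fail. Moreover, confluence is undecidable for programs that meet all five conditions. The construction uses dependencies that are not *full*, and this is unavoidable. For non-overlapping instances without superclasses, under the multiset semantics of CHR, we prove that full dependencies, Consistency and Weak Coverage imply confluence. No form of termination or range restriction is needed.

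**Keywords:** Constraint Handling Rules, confluence, undecidability, type classes, functional dependencies

## 1 Introduction

Constraint Handling Rules (Frühwirth 2009) rewrite multisets of constraints. They give a precise account of type inference for Haskell type classes with functional dependencies (Jones 2000; Sulzmann et al. 2007). For example, the declarations

```haskell
class F a b | a -> b          instance F a b => F [a] [b]
```

become the rules

$$\mathtt F\ a\ b,\ \mathtt F\ a\ c \Longrightarrow b=c \qquad \mathtt F\ [a]\ c\Longrightarrow c=[b]\qquad \mathtt F\ [a]\ [b]\Longleftrightarrow \mathtt F\ a\ b .$$

These rules run forever on $\mathtt F\ [a]\ a$. Newman's Lemma (Newman 1942) therefore says nothing about their confluence.

Duck, Haemmerlé and Sulzmann (2014) replaced termination by three *relaxed conditions*: range restriction, ground termination and local confluence. Under these conditions a goal has at most one answer, and a goal with a non-failed answer is terminating and confluent. They point out that unique answers need not amount to confluence, but they do not decide whether their conditions imply it.

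The difference matters to a solver that gives up after a bounded number of steps. In a confluent program, an equation or type error that could once be derived can always still be derived. Without confluence, an early choice of rule may lose it for every later strategy and every bound. Type class programs seem to leave little room for such a loss: instances do not overlap, and all other rules only add equations.

This paper determines how far the guarantee extends, for programs with non-overlapping instances and no superclasses. We prove the following.

- One class with one instance can satisfy the relaxed conditions, Consistency and Weak Coverage, and still lose a type error for good (Section 3.1).
- Confluence is undecidable under these five conditions (Section 3.2).
- If every dependency is full, meaning that it mentions all parameters of its class, then Consistency and Weak Coverage alone imply confluence (Section 4). This covers non-terminating instances, non-linear heads, and contexts with variables that do not occur in the head.

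Section 2 fixes the semantics. Section 5 draws consequences for type inference, and Section 6 discusses related work.

## 2 Constraint Handling Rules and Type Classes

We use Haskell notation. Types are finite first-order terms. The list constructor, the constant $()$ and the tuple constructors of each arity are distinct function symbols.

We use the semantics of Duck et al. (2014). A *state* is a multiset of class constraints together with equations. The variables of the goal are global, and those introduced later are local. States are identified up to renaming and elimination of local variables, replacement of equals by equals, and equivalence of the equations. All states with unsatisfiable equations are identified with `False`, which has no successors.

A rule applies to distinct members of the multiset that match its head modulo the equations. A simplification $H\Longleftrightarrow B$ replaces them by $B$. A propagation $H\Longrightarrow B$ adds $B$, provided that this changes the state. Variables that occur only in $B$ are fresh. We write $\rightarrowtail$ for a step. An *answer* for $S$ is a state reachable from $S$ that has no successor.

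A program is *confluent* if any two states reachable from one state have a common reduct. It is *locally confluent* if this holds for any two successors of a state. It is *range-restricted* if successors of ground states are ground, and *ground-terminating* if no ground state has an infinite derivation.

A *type class program* is a finite set of class and instance declarations, without superclasses, in which the heads of distinct instances do not unify. Each functional dependency $f$ has one parameter on its right. For a constraint $c$, let $\mathit{in}_f(c)$ be the tuple of arguments on the left of $f$, and let $\mathit{out}_f(c)$ be the argument on its right. The dependency is *full* if it mentions every parameter of the class. Following Sulzmann et al. (2007), we identify the program with these rules:

- For each dependency $f$, an *FD rule* equates $\mathit{out}_f$ of two constraints with the same $\mathit{in}_f$.
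- For each declaration `instance` $D\Rightarrow h$, there is an *instance rule* $h\Longleftrightarrow D$.
- For each such declaration and each dependency $f$ of its class, an *improvement rule* matches $\mathit{in}_f(c)$ against $\mathit{in}_f(h)$ and adds $\mathit{out}_f(c)=\mathit{out}_f(h)$.

Duck et al. omit some improvement rules in which an argument is a variable. This makes no difference in Section 3. Section 4 uses all of them.

For a context $D$, let $\mathit{cl}_D(X)$ be the least superset of $X$ that contains the variables of $\mathit{out}_g(d)$ whenever it contains those of $\mathit{in}_g(d)$, for all $d\in D$ and all dependencies $g$ of $d$. The two standard syntactic conditions are required for each dependency $f$:

- (*Consistency*) If $h,h'$ are heads of distinct instances, every unifier of $\mathit{in}_f(h)$ and $\mathit{in}_f(h')$ unifies $\mathit{out}_f(h)$ and $\mathit{out}_f(h')$.
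- (*Weak Coverage*) Every instance $D\Rightarrow h$ satisfies $\mathit{vars}(\mathit{out}_f(h))\subseteq \mathit{cl}_D(\mathit{vars}(\mathit{in}_f(h)))$.

We use the following standard property (see Duck et al. 2014, Proposition 1).

**Proposition 1 (Monotonicity).** If $S\rightarrowtail^* T$ and $e$ is an equation over global variables, then $(S,e)\rightarrowtail^*(T,e)$.

When joining two derivations from $S$, we may treat all variables of $S$ as global, since this only makes joining harder.

## 3 Non-Confluence under the Relaxed Conditions

### 3.1 One Class and One Instance

Let $P_0$ be the following program.

```haskell
class C k v j t | k -> v, j -> t

instance ( C k     y [k]     (v,  c,       (r,a),     (z,s,l)),
           C (r,v) p [(r,v)] ((), ((),()), ((s,z),y), r),
           C a     b ()      () )
      =>   C k     v [k]     (p,  (a,b),   c,         (y,r,(z,s,l)))
```

Besides the instance rule (Inst), it has the rules

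$$\begin{aligned}
&\mathtt C\ k\ v\ j\ t,\ \ \mathtt C\ k\ v'\ j'\ t' \Longrightarrow v=v' &&\text{(FD1)}\\
&\mathtt C\ k\ v\ j\ t,\ \ \mathtt C\ k'\ v'\ j\ t' \Longrightarrow t=t' &&\text{(FD2)}\\
&\mathtt C\ k'\ v\ [k]\ t \Longrightarrow t=(p,(a,b),c,(y,r,(z,s,l))) &&\text{(Imp)}
\end{aligned}$$

The improvement rule for `k -> v` never changes a state.

**Theorem 1 (Non-Confluence).** $P_0$ satisfies Consistency and Weak Coverage, and is range-restricted, ground-terminating and locally confluent. There are states $G$ and $T$ such that $G\rightarrowtail\mathtt{False}$, $G$ reduces to $T$ in four steps, and $T\not\rightarrowtail^*\mathtt{False}$. Hence $P_0$ is not confluent.

Call the first argument of a constraint its *key* and the second its *value*. If the fourth argument is a quadruple, call its last component the *supply*. Rule (Inst) replaces a constraint $u$ by a *main child* $u_0$ with the same key, a *side child* $u_1$, and a third constraint to which neither (Inst) nor (Imp) applies. To *expand* a constraint $\mathtt C\ k\ v\ [k]\ t$ is to apply (Imp), if necessary, and then (Inst). This is always possible unless the state fails on the way.

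The idea is as follows. If $u$ is expanded before (FD1) has read its value, the value reappears in $u_{01}$. It can be read there once the value of $u_0$ is known. If $u_0$ was also expanded too early, recovering its value requires the expansion of $u_{01}$ and $u_{010}$. This recreates the same situation two levels down.

The proof consists of three lemmas.

**Lemma 1.** $P_0$ satisfies Consistency and Weak Coverage, and is range-restricted and ground-terminating.

*Proof.* Consistency is vacuous. For both dependencies the closure starts from $\{k\}$. The first context constraint adds $y,v,c,r,a,z,s,l$. The second then adds $p$, and the third adds $b$. This proves Weak Coverage.

Every variable of the context occurs in the head, and a propagation step from a ground state can only yield `False`. This proves range restriction.

Let the weight of a ground constraint be the size of its supply, or 0 if it has none. Rule (Inst) replaces a constraint by finitely many lighter ones, which proves ground termination. ∎

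**Lemma 2.** $P_0$ is locally confluent.

*Proof.* Two steps commute unless one removes a constraint used by the other. Rule (Inst) is deterministic, and (Imp) has no effect on a constraint that matches the instance head. It remains to consider an FD step on $u$ and $u'$, which adds an equation $e$, against an (Inst) step on $u$, which yields a state $S'$.

It suffices to derive from $S'$ a state $S''$ that entails $e$, possibly `False`. The FD branch reduces to $(S',e)$, and hence by monotonicity to $(S'',e)=S''$.

Name the components of $u$ as in the instance head. If any step below fails, we are done.

For (FD1), let $u'$ have key $k$ and value $w$, so that $e$ is $w=v$.

1. Apply (FD1) to $u'$ and $u_0$. This gives $w=y$.
2. Expand $u_0$. Then $u_{00}$ has key $k$ and value $z$, and $u_{01}$ has key $(s,y)$ and value $v$.
3. Apply (FD1) to $u'$ and $u_{00}$. This gives $w=z$.
4. Expand $u_1$ and then $u_{10}$. The second expansion produces $\mathtt C\ (s,z)\ y\ ()\ ()$.
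5. Since $y=z$, rule (FD1) applies to this constraint and $u_{01}$. It gives $v=y$, and so $w=v$.

For (FD2), $u'$ has third argument $[k]$. Apply (FD2) to $u'$ and $u_0$, expand $u_0$, and apply (FD2) to $u'$ and $u_{00}$. This equates the supplies of $u_0$ and $u_{00}$. The resulting equation $(z,s,l)=l$ is unsatisfiable. ∎

Write $\star$ for $((),())$, and let

$$G\;=\;\mathtt C\ ()\ \mathtt{Int}\ [()]\ ((),\star,\star,x),\quad \mathtt C\ ()\ ()\ ()\ ().$$

Let $T$ be the result of expanding the first constraint of $G$ and then its main child.

**Lemma 3.** $T\not\rightarrowtail^*\mathtt{False}$.

*Proof.* We describe all states reachable from $T$ and give a unifier for their equations.

*The constraints.* For words $\alpha\in\{0,1\}^*$, take variables $x_\alpha,y_\alpha$, with $x_\varepsilon=x$. The *supply equation* of $\alpha$ is
$$x_\alpha=(y_\alpha,x_{\alpha1},x_{\alpha0}).$$
Define
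$$R_\alpha=\mathtt C\ k_\alpha\ v_\alpha\ [k_\alpha]\ (p_\alpha,(a_\alpha,b_\alpha),c_\alpha,x_\alpha),\qquad O_\alpha=\mathtt C\ a_\alpha\ b_\alpha\ ()\ ()$$
by the following recursion.

| word | $k$ | $v$ | $p$ | $(a,b)$ | $c$ |
|---|---|---|---|---|---|
| $\varepsilon$ | $()$ | `Int` | $()$ | $\star$ | $\star$ |
| $\alpha0$ | $k_\alpha$ | $y_\alpha$ | $v_\alpha$ | $c_\alpha$ | $(x_{\alpha1},a_\alpha)$ |
| $\alpha1$ | $(x_{\alpha1},v_\alpha)$ | $p_\alpha$ | $()$ | $\star$ | $((x_{\alpha01},y_{\alpha0}),y_\alpha)$ |

An (Imp) or (Inst) step on $R_\alpha$ can be taken to add the supply equations of $\alpha$ and $\alpha0$. Indeed, a supply equation that is not yet present has fresh variables on its right. An (Inst) step also replaces $R_\alpha$ by $R_{\alpha0},R_{\alpha1},O_\alpha$.

So each state reachable from $T$ is described by equations $E$ and a finite prefix-closed set $U\supseteq\{\varepsilon,0\}$. Its constraints are $\mathtt C\ ()\ ()\ ()\ ()$, the $O_\alpha$ with $\alpha\in U$, and the $R_\alpha$ with $\alpha$ prefix-minimal outside $U$.

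*The unifier.* Each $v_\alpha$ is `Int`, $()$, or $y_\gamma$ for a proper prefix $\gamma$ of $\alpha$. By recursion on $\alpha$, call $y_\alpha$ *marked* if

- (a) $\alpha$ ends in 0, or
- (b) $\alpha010\in U$, or
- (c) $v_\alpha$ is $()$ or a marked variable.

Fix a derivation of $m$ steps from $T$ and put $N=m+4$. All supply equations used belong to words shorter than $N$. Let $\theta_U$ send the marked variables to $()$, satisfy
$$\theta_U x_\alpha=(\theta_U y_\alpha,\theta_U x_{\alpha1},\theta_U x_{\alpha0})\qquad(|\alpha|<N),$$
and fix all other variables. The terms $\theta_Ux_\alpha$ with $|\alpha|<N$ are distinct triples, because they contain different sets of variables $x_\beta$ with $|\beta|=N$.

We show by induction along the derivation that $\theta_U$ unifies $E$. It unifies the supply equations, so the claim holds for $T$. Enlarging $U$ only marks more variables, which preserves unifiers. It remains to check FD steps. The arguments on which such a step matches are identical under $\theta_U$.

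*FD steps.* A *thread* is a set of words $\gamma0^n$ ($n\geq0$), where $\gamma$ is empty or ends in 1. A state contains at most one $R_\alpha$ from each thread. Its key is $()$ if $\gamma$ is empty, and otherwise a pair with first component $x_\gamma$. Hence the $R_\alpha$ in a state have distinct keys under $\theta_U$. All other constraints have $()$ as their third and fourth arguments. So (FD2) never fires.

For (FD1), the table gives

$$O_{\beta00}=\mathtt C\ x_{\beta1}\ a_\beta\ ()\ (),\qquad O_{\beta10}=\mathtt C\ (x_{\beta01},y_{\beta0})\ y_\beta\ ()\ (),$$

and every other $O_\alpha$ is $\mathtt C\ ()\ ()\ ()\ ()$. Under $\theta_U$, the key of $O_{\beta00}$ is a triple that is the key of no other constraint. Two cases remain.

1. *Both keys are $()$.* Each constraint is $\mathtt C\ ()\ ()\ ()\ ()$ or $R_{0^n}$ with $n\ge2$. The value $y_{0^{n-1}}$ of the latter is marked by (a). So $\theta_U$ sends both values to $()$.

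2. *The constraints are $O_{\beta10}$ and $R_{\delta0^n}$, where $\delta=\beta01$.* Their keys are $(x_\delta,y_{\beta0})$ and $(x_\delta,y_\beta)$. Since $y_{\beta0}$ is marked, so is $y_\beta$, which is the value of $O_{\beta10}$. We must show that $\theta_Uv_{\delta0^n}=()$.

   For $n\ge2$ this follows from (a). Let $n\le1$. Then $\beta010\notin U$, and we claim that $\theta_Uv_\beta=()$. If $\beta=\gamma0$, then $v_\beta=y_\gamma$ is marked by (b), because $\gamma010=\beta10\in U$. Otherwise neither (a) nor (b) applies to $y_\beta$, so it is marked by (c), which is the claim.

   Now $v_\delta=p_{\beta0}=v_\beta$, which settles $n=0$. It also shows that $v_{\delta0}=y_\delta$ is marked by (c), which settles $n=1$.

Thus $E$ always has a unifier. ∎

*Proof of Theorem 1.* Rule (FD1) applied to $G$ adds $\mathtt{Int}=()$, so $G\rightarrowtail\mathtt{False}$. The two expansions that lead to $T$ take four steps. The remaining claims are Lemmas 1–3. ∎

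### 3.2 Confluence is Undecidable

For terminating CHR programs, confluence is decidable (Abdennadher 1997). This does not survive the passage to the relaxed conditions.

**Theorem 2 (Undecidability).** Confluence is undecidable for type class programs with two classes that satisfy Consistency and Weak Coverage and are range-restricted, ground-terminating and locally confluent.

*Proof.* It is undecidable whether a deterministic two-counter machine $M$ halts from zero counters (Minsky 1967). Given $M$, extend $P_0$ by a class `Run f q m n` without dependencies. Add `Run l Start Z Z` to the context of the instance for `C`. Encode each instruction by instances of the following forms, and symmetrically for the second counter.

```haskell
instance Run f Q1 (S m) n => Run (y,r,f) Q m n       -- increment
instance Run f Q1 Z n     => Run (y,r,f) Q Z n       -- test: zero
instance Run f Q2 m n     => Run (y,r,f) Q (S m) n   -- test: decrement
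instance C () () [()] ()  => Run (y,r,f) Halt m n
```

Call the result $P_M$. Its instance heads do not overlap. Let the weight of a `Run` constraint be the size of its first argument. Then the proofs of Lemmas 1 and 2 apply to $P_M$. We show that $P_M$ is confluent if and only if $M$ halts.

Suppose that $M$ does not halt. In derivations from $G$, every `Run` constraint holds a configuration reachable by $M$. Its reduction therefore adds no equation and no `C` constraint. The proof of Lemma 3 applies, and $P_M$ is not confluent.

Suppose that $M$ halts after $h$ steps. Call a state *live* if it is `False` or contains a constraint $\mathtt C\ k\ v\ [k]\ t$. Every step preserves liveness.

Every live state reduces to `False`. Expand such a constraint, which creates `Run l Start Z Z`. Then expand $h+1$ successive main children. Unless this fails, $l$ is now a right-nested triple of depth at least $h+1$. The simulation therefore reaches `C () () [()] ()`, on which (Imp) fails.

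Let $\rightarrowtail'$ consist of all steps except those by the instance rule for `C`. Any two such steps from a state can be joined with at most one step on each side, so $\rightarrowtail'$ is confluent. The omitted rule applies only to live states.

If no live state is reachable from $S$, all derivations from $S$ use $\rightarrowtail'$ and are joinable. Otherwise $S$ reaches a live state by $\rightarrowtail'$. So does each successor of $S$, by the confluence of $\rightarrowtail'$ and the preservation of liveness. Hence every reduct of $S$ reduces to `False`. ∎

## 4 Confluence for Full Dependencies

Neither dependency of $P_0$ is full. We now show that every counterexample needs a non-full dependency, even if all three relaxed conditions are dropped.

**Theorem 3 (Confluence).** A type class program is confluent if its dependencies are full and it satisfies Consistency and Weak Coverage.

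Fix such a program and a goal $S$. We first show that each derivation from $S$ can be extended to overtake any other. This alone does not give confluence, since two derivations might overtake each other forever. We then show how to make them meet.

### 4.1 Any Derivation Can Catch Up

For distinct instance heads $h,h'$, the tuples $\mathit{in}_f(h)$ and $\mathit{in}_f(h')$ do not unify. Otherwise Consistency and fullness would make $h$ and $h'$ unify. We refer to this, together with non-overlap, as *uniqueness of instances*.

We name all possible constraints in advance, as the nodes of a forest. The roots are the class constraints of $S$, and $c_\alpha$ is the constraint at node $\alpha$. For each node $\alpha$ and each instance $I$ of its class, take a copy of $I$ with its own local variables. The context constraints of this copy are the *children* of the pair $(\alpha,I)$. We write $\alpha i$ for the $i$th child when $I$ is understood. Let $\mathit{hd}(\alpha,I)$ be the equations between the arguments of $c_\alpha$ and those of the copied head.

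A *configuration* $(U,E)$ has two parts.

- $U$ is a finite set of pairs $(\alpha,I)$, at most one for each $\alpha$. Each such $\alpha$ is a root or a child of a pair in $U$, and is called *unfolded*.
- $E$ is a finite set of equations that includes those of $S$ and all $\mathit{hd}(\alpha,I)$ with $(\alpha,I)\in U$.

The roots and the children of pairs in $U$ are *present*. A *leaf* is a present node that is not unfolded. The configuration represents the state formed by its leaves and $E$. It has *failed* if $E$ is unsatisfiable.

Two nodes of the same class *agree on $f$* if $E$ entails $\mathit{in}_f(c_\alpha)=\mathit{in}_f(c_\beta)$. They are *equal* if $E$ entails $c_\alpha=c_\beta$. There are three *moves*.

- *Equate.* If distinct leaves $\alpha,\beta$ agree on some dependency, add $c_\alpha=c_\beta$.
- *Improve.* If a leaf $\alpha$ matches the head of $I$ on the left of some dependency, add $\mathit{hd}(\alpha,I)$.
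- *Unfold.* If a leaf $\alpha$ matches the head of $I$, add $\mathit{hd}(\alpha,I)$ to $E$ and $(\alpha,I)$ to $U$.

A configuration is *reachable* if moves lead to it from the initial one, which has $U=\emptyset$ and just the equations of $S$. Along such a sequence, the variables of a copy are unused until its head equations are added. Those that occur only in its context are unused until it is unfolded. By fullness, the three moves therefore represent exactly the three kinds of CHR step, except that a move may leave the state unchanged.

We say that $(U',E')$ is *above* $(U,E)$ if $U'\supseteq U$ and $E'$ entails $E$. Moves go upwards, and adding equations disables no move.

Consider an instance $D\Rightarrow h$, with $D=d_1,\dots,d_m$, of a class that has a dependency. Call $i$ *active* if $\mathit{vars}(\mathit{in}_g(d_i))\subseteq \mathit{cl}_D(\mathit{vars}(h))$ for some dependency $g$ of $d_i$. By Weak Coverage and fullness,
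$$\mathit{cl}_D(\mathit{vars}(h))=\mathit{cl}_D(\mathit{vars}(\mathit{in}_f(h)))$$
for every dependency $f$ of $h$. So for each $f$ we can fix an order of the active indices, the *$f$-order*, and dependencies $g_i$, with two properties. Every variable of $\mathit{in}_{g_i}(d_i)$ occurs in $\mathit{in}_f(h)$ or in an earlier active $d_j$. Every variable of $h$ occurs in $\mathit{in}_f(h)$ or in some active $d_j$. Since constructors are injective, this gives:

> (∗) Let $\alpha,\beta$ be unfolded with the same instance and agree on $f$. Then $\alpha i$ and $\beta i$ agree on $g_i$ once the earlier pairs of active children are equal. Once all pairs of active children are equal, $\alpha$ and $\beta$ are equal.

Nodes are *incomparable* if neither lies at or below the other. Let $\alpha,\beta$ be incomparable present nodes that agree on $f$. We *align* them as follows, stopping on failure. If both are leaves, equate them. Otherwise one of them is unfolded, say with $I$. If the other is a leaf, improve it and unfold it with $I$. If the other is already unfolded, its instance is $I$ by uniqueness. Now align $\alpha i$ with $\beta i$ for the active $i$ in $f$-order.

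**Lemma 4 (Alignment).** Alignment is a finite sequence of moves. Unless it fails, it makes $\alpha$ and $\beta$ equal, and if either was unfolded, it leaves both unfolded with equal active children. It unfolds only nodes at or below $\alpha$ or $\beta$. If $\beta$ is a leaf, it unfolds none at or below $\alpha$.

*Proof.* Use induction on the larger height of the present subtrees at $\alpha$ and $\beta$. The recursive calls concern disjoint pairs of lower subtrees. By (∗), each call is legitimate and the nodes end up equal. If $\beta$ is a leaf, each $\beta i$ is a leaf when its call begins, which gives the last claim. ∎

**Lemma 5 (Catching Up).** Let $W'$ be reachable. From any configuration $W$, some moves lead to failure or to a configuration above $W'$.

*Proof.* $W$ is above the initial configuration. We follow the moves that lead to $W'$, staying above at each stage. When two nodes are equated, align them. When $\alpha$ is improved or unfolded with $I$, make the same move if $\alpha$ is a leaf. Otherwise $\alpha$ is already unfolded. Its instance is then $I$ by uniqueness, and there is nothing to do. ∎

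**Lemma 6.** Reachable configurations $(U,E_1)$ and $(U,E_2)$ represent joinable states.

*Proof.* Let $E_0$ consist of the equations of $S$ and the $\mathit{hd}(\alpha,I)$ with $(\alpha,I)\in U$. By Lemma 5, used twice, moves lead from $(U,E_0)$ to some $(U',E')$ in which $E'$ entails $E_1$ and $E_2$. The same moves lead from $(U,E_i)$ to $(U',E'\cup E_i)$. These two configurations represent the same state. ∎

### 4.2 Any Two Derivations Can Meet

If $S$ can fail, Lemma 5 shows that all its reducts can fail, and so they are joinable. Assume from now on that $S$ cannot fail. Fix move sequences that lead to $W_1=(U_1,E_1)$ and $W_2=(U_2,E_2)$. By Lemma 6, it suffices to extend them until they have unfolded the same nodes.

**Colours.** Let the set $U^*$ and the symmetric relation $\asymp$ be least such that:

- $U_1\cup U_2\subseteq U^*$;
- $\alpha\asymp\beta$ if one of the two sequences equates $\alpha$ and $\beta$;
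- if $\alpha\asymp\beta$ and $(\alpha,I)\in U^*$, then $(\beta,I)\in U^*$ and $\alpha i\asymp\beta i$ for all active $i$ of $I$.

Nodes related by $\asymp$ are incomparable. A node is *shared* if it is related to some node. The connected components of $\asymp$ on the shared nodes are the *colours*.

Call a move sequence *tame* if it unfolds only pairs in $U^*$ and equates only nodes of one colour. Call a configuration tame if a tame sequence reaches it. Both $W_1$ and $W_2$ are tame. In a tame configuration, aligning two nodes of one colour is tame. By the proof of Lemma 5, any tame configuration can therefore be extended tamely to lie above finitely many others. All moves below are tame.

Every pair in $U^*$ is unfolded in some tame configuration. Likewise, any nodes $\alpha\asymp\beta$ are present and equal in some tame configuration. This follows by induction on the definition: for the third clause, go above the configurations for the two premises and align $\alpha$ with $\beta$. In particular, $U^*$ assigns at most one instance to a node, so we now treat such sets of pairs as sets of nodes.

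A colour is *open* if its nodes lie in $U^*$, and *closed* otherwise. By the definition of $U^*$, every node of $U^*$ outside $U_1\cup U_2$ is shared, and every open colour meets $U_1\cup U_2$.

Let $F_0$ be the finite set of shared nodes present in $W_1$ or $W_2$. A shared node outside $F_0$ is an active child of a node of open colour. It therefore has the colour of the corresponding child of a node in $U_1\cup U_2$. So every colour meets $F_0$, and there are finitely many colours.

**Stops.** Form the directed graph on colours with an edge labelled $i$ from the colour of $\alpha$ to that of $\alpha i$, for shared $\alpha\in U^*$ and active $i$. Choose an inclusion-minimal set $A$ of colours that meets every cycle. A *stop* is a colour that is closed or lies in $A$.

By minimality, each $\tau\in A$ lies on a cycle that contains no other member of $A$. Let $\rho_\tau$ be the non-empty word of labels on this cycle. Take nodes $\alpha\asymp\alpha'$ of colour $\tau$, and consider the infinite branches $\alpha\rho_\tau\rho_\tau\cdots$ and $\alpha'\rho_\tau\rho_\tau\cdots$.

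These $2|A|$ branches are distinct. The two for $\tau$ start at incomparable nodes, and $\tau$ is the only member of $A$ that they visit infinitely often. Going far enough down the branches, we obtain nodes $\kappa_\tau,\kappa'_\tau$ of colour $\tau$ such that all $2|A|$ nodes are pairwise incomparable.

**Known nodes.** Let $F$ consist of $F_0$, each $\kappa\in\{\kappa_\tau,\kappa'_\tau\}$, and the active children of $\kappa\rho'$ for every proper prefix $\rho'$ of $\rho_\tau$. This is a finite set of shared nodes. Any two of them with the same colour are linked by a finite $\asymp$-chain.

So each of $W_1,W_2$ extends tamely to a configuration above both, in which the nodes of $F$ are present and those of one colour are equal. Call such a configuration *prepared*. Tame moves preserve this property.

In a prepared configuration, a present shared node is *known* if it is equal to the nodes of $F$ with its colour. It is *$f$-ready* if it agrees with them on $f$, and *ready* if it is $f$-ready for some $f$. An open colour has an unfolded node in $F_0$ whose active children lie in $F_0$. Comparison with that node, using (∗), gives:

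> (∗∗) An $f$-ready leaf of open colour can be improved and unfolded. If $\alpha$ is $f$-ready and unfolded, each active child $\alpha i$ is $g_i$-ready once the earlier ones in $f$-order are known. Once all of them are known, so is $\alpha$.

Only leaves can be equated. We therefore need nodes that are known and still leaves, and we call them *anchors*.

**Lemma 7 (Anchors).** A prepared configuration extends to one in which every stop has an anchor.

*Proof.* A node of $F$ with a closed colour is never unfolded, so it is an anchor.

Let $\tau\in A$, and drop the subscripts of $\kappa_\tau,\kappa'_\tau,\rho_\tau$. Choose $n\ge1$ such that neither $\lambda=\kappa\rho^n$ nor $\lambda'=\kappa'\rho^n$ is unfolded. Fix a dependency $f$ of the class of $\kappa$. The node $\kappa$ is known, and hence $f$-ready.

Walk from $\kappa$ down to $\lambda$, making each node on the way ready. Suppose that we have reached $\gamma=\kappa\rho^m\rho'$, where $m<n$ and $\rho'$ is a proper prefix of $\rho$. Unfold $\gamma$ if it is a leaf. By (∗∗), it suffices to make known, in order, the active children $\gamma i$ that precede the next node of the walk. Each is ready when its turn comes. If $m=0$, it lies in $F$ and is already known. If $m>0$, align it with $\kappa\rho' i\in F$, which has the same colour. These two nodes hang off the branch at different points. They are therefore incomparable, and their alignment unfolds no node on the branch.

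At the end, $\lambda$ is a leaf and is $g$-ready, for a dependency $g$ determined by $\tau$, $f$ and $\rho^n$. The same walk from $\kappa'$ makes $\lambda'$ a $g$-ready leaf.

Equate $\lambda$ with $\lambda'$, and then align $\lambda'$ with $\kappa$. Since $\lambda'$ is a leaf, this unfolds nothing below $\kappa$. Thus $\lambda$ remains a leaf, and it is now equal to $\kappa$. So $\lambda$ is an anchor.

All unfolding took place at or below $\kappa_\tau$ and $\kappa'_\tau$. Hence the constructions for different $\tau$ do not disturb each other. ∎

Call a prepared configuration *settled* if all its present shared nodes are known and the colour of every shared leaf is a stop.

**Lemma 8.** A prepared configuration extends to a settled one.

*Proof.* First create anchors by Lemma 7. We *evaluate* a ready node as follows. If it is a leaf whose colour is a stop, equate it with an anchor of that colour, unless it is one itself. Otherwise its colour is open. Unfold it if it is a leaf, and evaluate its active children in the order of (∗∗).

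Evaluation terminates, since the configuration is finite and the colour graph has no cycle that avoids $A$. It never unfolds an anchor of a stop. By (∗∗), it makes the node known, together with all present nodes reached from it through active children. The leaves among these have stops as their colours.

Every shared node is reached from $F_0$ through active children. So it suffices to evaluate the nodes of $F_0$. ∎

**Lemma 9.** If $(V,E)$ and $(V',E')$ are settled, then $(V,E)$ extends to a configuration whose unfolded nodes are exactly $V\cup V'$.

*Proof.* We first show that a settled configuration has two anchors of each colour $\tau\in A$. Follow $\rho_\tau\rho_\tau\cdots$ from $\kappa_\tau$ until a leaf is reached. This leaf is known, and its colour is a stop on the cycle of $\tau$. The only such stop is $\tau$. Starting from $\kappa'_\tau$ gives a second anchor.

Now use induction on $|V'\setminus V|$. Let $\alpha$ be a topmost node of $V'\setminus V$. It is a leaf of $(V,E)$ and lies in $U^*\setminus(U_1\cup U_2)$. So it is shared and known, and its colour is an open stop, that is, a member of $A$.

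Unfold $\alpha$. Every stop still has an anchor, so we can evaluate $\alpha$ as in Lemma 8. The result is again settled.

Every node unfolded in this process lies in $V'$. This holds for $\alpha$. Any later one is a shared child of a node in $V'$, and its colour is not a stop. It is thus present in the settled configuration $(V',E')$ and cannot be a leaf there. The induction hypothesis now applies. ∎

*Proof of Theorem 3.* We have already treated goals that can fail. For any other goal, extend $W_1$ and $W_2$ to prepared configurations, and then by Lemma 8 to settled ones. By Lemma 9, both extend to configurations with the same unfolded nodes. By Lemma 6, the states that these represent are joinable. ∎

**Corollary 1.** Under the hypotheses of Theorem 3, a goal has at most one answer. If it has an answer other than `False`, all its derivations are finite.

*Proof.* Uniqueness follows from confluence. Let the reachable configuration $(U,E)$ represent a non-failed answer. No sequence of moves from it fails or unfolds a node. By Lemma 5, every reachable configuration therefore unfolds only pairs in $U$. So only finitely many different moves occur, and each gives rise to at most one step of a derivation. ∎

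## 5 Practical Implications for Type Classes

For full dependencies, Corollary 1 gives the termination and uniqueness conclusions of Duck et al. (2014) from syntactic checks alone. No proof of ground termination is required. It also covers

```haskell
instance (F a c, F c b) => F [a] [b]
```

which they list as beyond their results because it is not range-restricted. Theorem 3 adds that a solver interrupted at any point has lost nothing by its choice of rule order.

For non-full dependencies, the relaxed conditions still give unique answers, but they do not keep an answer within reach. A solver for $P_0$ that applies (FD1) to $G$ reports a type error at once. A solver that first moves to $T$ exceeds every step bound, whatever it does afterwards. By Theorem 2, no further algorithmic check accepts exactly the confluent programs among those that meet the five conditions.

These statements concern the CHR model and not a particular compiler. Theorem 3 also depends on the multiset semantics. Suppose that we add a rule that removes duplicate constraints, and consider

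```haskell
class L a b | a -> b          instance L Int b => L Int [b]
```

The goal $\mathtt L\ \mathtt{Int}\ x,\ \mathtt L\ \mathtt{Int}\ y$ reduces to $(\mathtt L\ \mathtt{Int}\ x,\ y=x)$. If the second constraint is first improved and simplified, the goal instead reduces to $(\mathtt L\ \mathtt{Int}\ x,\ y=[x])$. Neither state can fail, and their equations are incompatible, so they are not joinable. This is the known effect of collapsing in term graph rewriting (see Plump 1999).

## 6 Conclusion and Related Work

Sulzmann et al. (2007) proved confluence for full dependencies under Weak Coverage, provided that the rules terminate. One level of our alignment procedure is essentially their argument for joining critical pairs. Duck et al. (2014) weakened termination to ground termination with range restriction, and obtained confluence for goals with a non-failed answer. For full dependencies, Theorem 3 removes these hypotheses and applies to all goals.

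Sulzmann et al. also observed that non-full dependencies can destroy confluence. Their example, `instance F a b Bool => F [a] [b] Bool` with the dependency `a -> b`, is not even locally confluent. Duck et al. quote the local confluence result without the fullness proviso, which is why Lemma 2 is proved directly. Theorem 1 shows that the loss persists when local confluence and all their other conditions hold. Its endlessly postponed join follows the classical counterexamples to Newman's Lemma without termination (see Huet 1980). The new point is that a single instance can realise this pattern.

Haemmerlé (2012) gives a general confluence criterion for non-terminating CHR, based on decreasing diagrams for critical pairs. Our proof instead uses the particular structure of type class rules. For term rewriting, non-overlapping rules with non-linear left-hand sides need not be confluent (Huet 1980; Klop 1980). Theorem 3 shows that non-linear instance heads cause no such failure here.

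Two questions remain open. The class in $P_0$ has two dependencies, and we do not know whether a counterexample with one dependency per class exists under the same conditions. We have also not treated superclasses.
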